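# ISOPERIMETRIC INEQUALITIES FOR THE FACE DIMENSION AND THE STATIONARY INDEX IN NONLINEAR PROGRAMS WITH AN ABSTRACT CONVEX CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove two inequalities for programs with $\ell$ equality constraints and a constraint $x\in K$, where $K\subset\mathbf R^n$ is closed and convex. Both say that an intermediate value of an integer invariant cannot be much rarer than both the lower and the higher values. Firstly, project a Gaussian vector, with any mean and with a covariance of condition number $\kappa$, onto a polyhedron $K$. The dimension $\nu$ of the smallest face containing the projection satisfies $\min\{\mathbb P(\nu\le j),\mathbb P(\nu\ge j)\}\le 2000\sqrt{\kappa n}\,\mathbb P(\nu=j)$, and the order $\sqrt{\kappa n}$ is optimal. This extends to every $K$ when $\nu$ is defined through the eigenvalues of the Jacobian of the projector. Secondly, for every $K$ and $C^2$ data, take a primal-dual ball on which the Hessian of the Lagrangian is bounded by $M\ge1$ and varies by at most $\varepsilon/4$, where $0<\varepsilon\le1$. The points having a given stationary index, up to an eigenvalue tolerance $\varepsilon$, have volume at least $c(\varepsilon/M)^{4(n+\ell)}$ times the smaller of the volumes of the points of lower and of higher index. Here $c>0$ depends only on $n+\ell$, and no constraint qualification is needed.

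**Keywords:** Nonlinear programming, stationary index, Euclidean projector, isoperimetric inequality, Morse theory, nonsmooth analysis

## 1. Introduction

Kojima [10] attached an integer, the stationary index, to each strongly stable stationary solution of a program with finitely many smooth constraints. Kojima and Hirabayashi [11] then showed, under the Mangasarian-Fromovitz condition and a regular value condition, that this index changes locally by at most one along a curve of stationary solutions. Matsumoto [12] carried the index over to the programs

$$\mathbf{Pro}(f,h)\qquad \text{minimize } f(x)\quad\text{subject to}\quad x\in K,\quad h_i(x)=0\ \ (i=1,\dots,\ell),$$

where $K\subset\mathbf R^n$ is a nonempty closed convex set and $f,h_i$ are of class $C^2$. Let $x^+$ be the projection of $x$ on $K$, and put $x^-=x-x^+$ and $L=f+\sum_i\lambda_ih_i$. The stationary points are the zeros of

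$$\psi(x,\lambda)=\big(\nabla_xL(x^+,\lambda)+x^-,\ h(x^+)\big).$$

In [12] it is shown that the Jacobians of the projector have their eigenvalues in $[0,1]$ and that those of $\psi$ have real eigenvalues. The index is defined there when the whole generalized Jacobian of $\psi$ is nonsingular, in which case it is locally constant.

We ask how the index is distributed when it is not constant. Every $z=(x,\lambda)$ is a stationary point of exactly one program $\mathbf{Pro}(f-\langle a,\cdot\rangle,h-b)$, namely the one with $(a,b)=\psi(z)$. So the index divides the space of $z$ into regions. Can two large regions, of lower and of higher index, be separated by a very thin region of the intermediate index? The theorem of [11] does not decide this, even for polyhedra. We show that they cannot, with bounds that are uniform in $K$.

The model case is $f=-\frac12\|x\|^2$, $\ell=0$, with $K$ a polyhedron. The index at almost every $x$ is then the dimension $\nu$ of the smallest face containing $x^+$. For Gaussian $x$ with a covariance of condition number $\kappa$, we prove

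$$\min\{\mathbb P(\nu\le j),\ \mathbb P(\nu\ge j)\}\le2000\sqrt{\kappa n}\ \mathbb P(\nu=j).\tag{1.1}$$

When $K$ is a cone and $x$ is a centered standard Gaussian, the numbers $\mathbb P(\nu=j)$ are the conic intrinsic volumes. In that case (1.1) follows, up to the constant, from their log-concavity, due to Fu and Wang [5], and the variance bound of McCoy and Tropp [13]. Our inequality allows any polyhedron and any mean. It also extends to all closed convex sets, where log-concavity fails.

For general programs the main step concerns a function $u$ on a ball of $\mathbf R^n$ whose gradient is 1-Lipschitz. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of its Hessian. For $1\le j\le n-1$ and $0<\varepsilon\le1$ we prove

$$\min\big\{|\{\mu_j\ge\varepsilon\}|,\ |\{\mu_{j+1}\le-\varepsilon\}|\big\}\le C_n\,\varepsilon^{-2n}\,|\{\mu_j<\varepsilon,\ \mu_{j+1}>-\varepsilon\}|.\tag{1.2}$$

The closest earlier result is due to Guerra and Tione [7]. Settling a conjecture of Šverák [17], they proved that the index of $D^2u$ is constant almost everywhere if $\det D^2u\ge\delta>0$ almost everywhere. Inequality (1.2) implies this statement, assumes nothing about the determinant, and has content even for smooth $u$. In the plane there is a general separation theory [9]. Ball and James [2] proved transition layer estimates of the form (1.2), with unspecified constants, for compact sets of matrices that are assumed to be incompatible.

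In section 2,

- we collect the known facts that we use and express the stationary index by the Jacobian of $\psi$.

In section 3,

- we prove (1.1) and its extension to closed convex sets, and we show that $\sqrt{\kappa n}$ is the optimal order.

In section 4,

- we prove (1.2), and we show that the exponent $2n$ cannot be replaced by one smaller than $n$.

In section 5,

- we derive the inequality for $\mathbf{Pro}(f,h)$ on balls where the Hessian of $L$ varies little, and
- we apply it to Kojima's sign test and, for quadratic $f$ and $\ell=0$, to mean numbers of stationary points.

## 2. Preliminaries

We use the following notations.

- $|E|$, $1_E$: the Lebesgue measure and the indicator function of a set $E$.
- $B_r(x)$: the open ball of radius $r$ around $x$, with $B_r=B_r(0)$.
- $S(n)$: the real symmetric $n\times n$ matrices.
- $\|X\|$, $\|X\|_F$: the operator norm and the Frobenius norm, with $X\bullet Y=\operatorname{tr}(X^TY)$.
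- $\mu_1(X)\le\mu_2(X)\le\cdots$: the eigenvalues of a matrix $X$ with real spectrum.
- $posi(X)$, $nega(X)$: the numbers of its positive and negative eigenvalues.
- $\gamma$: the standard Gaussian measure on $\mathbf R^n$, and also its density. Integration with respect to $\gamma$ is denoted by $\mathbb E$.
- $\mathcal N=-\Delta+\langle x,\nabla\rangle$.

**Fact 2.1** ([12, Proposition 3.9]) *The projector $\rho^+(x)=x^+$ is 1-Lipschitz and is the gradient of $u_K(x)=\frac12(\|x\|^2-\|x^-\|^2)$. Its Jacobian $C_+(x)$ exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$.*

**Fact 2.2** ([3], [4]) *Let $F$ be a locally Lipschitz map from an open subset of $\mathbf R^n$ to $\mathbf R^n$.*

*(i) (Area formula) For every Borel function $\theta\ge0$, $\int\theta\,|\det DF|\,dx=\int\sum_{x\in F^{-1}(y)}\theta(x)\,dy$.*

*(ii) (Piola identity) For every smooth compactly supported vector field $\xi$, $\int\operatorname{cof}(DF)\bullet D\xi\,dx=0$.*

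**Fact 2.3** ([1]) *For $\omega\in C_c^\infty(\mathbf R^n)$ there is a smooth $\varphi$, with bounded derivatives of every positive order, such that*

$$\mathcal N\varphi=\omega-\mathbb E\omega,\qquad(\mathcal N+2)D^2\varphi=D^2\omega,\qquad\mathbb E\|D^2\varphi\|_F^2\le\mathbb E\omega^2,$$

$$\nabla\varphi(x)=\int_0^1\frac{d\tau}{\sqrt{1-\tau^2}}\int\omega\big(\tau x+\sqrt{1-\tau^2}\,y\big)\,y\,d\gamma(y).$$

**Fact 2.4** ([16]) *Let $\Gamma$ be the fundamental solution of $\Delta$ on $\mathbf R^n$, $n\ge2$. For $\zeta\in C_c^\infty(\mathbf R^n)$ and $t>0$, the set where $|\partial_a\partial_b(\Gamma*\zeta)|>t$ has measure at most $C_n\|\zeta\|_{L^1}/t$.*

We call $g\in C^\infty(\mathbf R^n)$ *admissible* if, for some $v$, it equals $\frac12\|x\|^2-\langle v,x\rangle$ outside a compact set. We write $g^c=\{g\le c\}$. The number of nondegenerate critical points of index $k$ on the level $c$ is denoted by $m_k(g,c)$. Homology has real coefficients.

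**Fact 2.5** ([14]) *Let $g$ be admissible.*

*(i) For a regular value $c$, the set $g^c$ is a compact manifold with boundary. Its diffeomorphism type does not change when $c$ varies, or when $g$ varies in a family $g+s\varphi$ with $\varphi\in C_c^\infty$, as long as $c$ remains regular.*

*(ii) If $a<c<b$ and all critical points in $g^{-1}([a,b])$ are nondegenerate and lie on the level $c$, then $\dim H_k(g^b,g^a)=m_k(g,c)$.*

Put $N=n+\ell$. For $z=(x,\lambda)\in\mathbf R^N$, let $Q(z)$ be the Hessian of $L$ with respect to all $N$ variables, evaluated at $(x^+,\lambda)$. Where $C_+(x)$ exists, put $P(z)=\operatorname{diag}(C_+(x),I_\ell)$. Then $D\psi=I+(Q-I)P$. This matrix has the same characteristic polynomial as the symmetric matrix

$$A(z)=I+P^{1/2}(Q-I)P^{1/2}.\tag{2.1}$$

**Definition 2.6** A point $z$ is *nondegenerate* if $C_+(x)$ exists and $D\psi(z)$ is nonsingular. Its *stationary index* is $nega(D\psi(z))-\ell$.

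**Remark 2.7** This agrees with the formula of [12, Definition 4.10]. At a nondegenerate point, $Dh(x^+)C_+^{1/2}$ has rank $\ell$. By the inertia formula for bordered matrices, $nega(A)-\ell$ is the index of the upper left block of $A$ on the kernel of $Dh(x^+)C_+^{1/2}$. That block is the identity on $\ker C_+$. On the range of $C_+$, the substitution $d=C_+^{1/2}w$ turns it into the form $D_x^2L+C_+^{-1}-I$ on $\operatorname{range}C_+\cap\ker Dh(x^+)$. This form is the matrix $T_{11}$ of [12].

**Definition 2.8** Let $X$ be a measurable field of $N\times N$ matrices with real spectrum on a set $\Omega$. For $1\le j\le N-1$ and $\varepsilon>0$, the *$(j,\varepsilon)$-partition* of $\Omega$ by $X$ consists of

$$E_<=\{\mu_j(X)\ge\varepsilon\},\qquad E_>=\{\mu_{j+1}(X)\le-\varepsilon\},\qquad W=\{\mu_j(X)<\varepsilon,\ \mu_{j+1}(X)>-\varepsilon\}.$$

Suppose that $X$ is symmetric and is perturbed by a symmetric matrix of norm less than $\varepsilon$. The result has fewer than $j$ negative eigenvalues on $E_<$, and more than $j$ on $E_>$.

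## 3. Eigenvalues of Jacobian of $\rho^+(x)$ at a Gaussian Point

By Fact 2.1 the eigenvalues of $C_+$ can be read as probabilities.

**Definition 3.1** Let $x$ be a Gaussian vector with nonsingular covariance. Given $x$, let $\nu_1,\dots,\nu_n\in\{0,1\}$ be independent with $\mathbb P(\nu_i=1\mid x)=\mu_i(C_+(x))$. Put $\nu=\sum_i\nu_i$.

If $K$ is a polyhedron, then for almost every $x$ the matrix $C_+(x)$ is the orthogonal projector onto the direction space of the smallest face containing $x^+$. So $\nu$ is the dimension of that face.

We begin with a decomposition of matrix fields. It is a Gaussian version of partial balayage [8]. The idea of obtaining dimension-free bounds from such an obstacle problem comes from work on Riesz transforms [15].

**Lemma 3.2** *Let $S$ be a bounded measurable field of $n\times n$ matrices on $\mathbf R^n$. There are matrix fields $U\in W^{1,2}(\gamma)\cap W^{2,2}_{loc}$ and $G\in L^\infty$ such that*

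$$\mathbb E[(S-G)\bullet V]=\mathbb E\Big[\sum_a\partial_aU\bullet\partial_aV+2U\bullet V\Big]\qquad(V\in W^{1,2}(\gamma)),\tag{3.1}$$

*and such that both $\gamma(\{U\ne0\})$ and $\mathbb E\|G\|_F^2$ are at most $\mathbb E\|S\|_F$.*

*Proof.* Let $U$ minimize the continuous, coercive, convex functional

$$\mathbb E\Big[\tfrac12\sum_a\|\partial_aU\|_F^2+\|U\|_F^2+\|U\|_F-S\bullet U\Big]$$

on $W^{1,2}(\gamma)$. Put $O=\{U\neq0\}$. The optimality condition is (3.1), with $\|G\|_F\le1$ and with $G=U/\|U\|_F$ on $O$.

Thus $(\mathcal N+2)U=S-G$, and interior elliptic regularity gives $U\in W^{2,2}_{loc}$. The first and second derivatives of $U$ vanish almost everywhere outside $O$. Hence $G=S$ almost everywhere outside $O$.

Take $V=U/(\|U\|_F^2+\delta^2)^{1/2}$ in (3.1). The right side is nonnegative, since $V$ is the gradient of a convex function evaluated at $U$ and $U\bullet V\ge0$. Letting $\delta\to0$ gives $\gamma(O)\le\mathbb E[1_O\|S\|_F]$. Therefore $\mathbb E\|G\|_F^2\le\mathbb E\|G\|_F\le\mathbb E\|S\|_F$. □

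**Proposition 3.3** *Let $T:\mathbf R^n\to[0,1]$ be measurable, and let $S$ be a bounded measurable matrix field. Suppose that*

$$\int(TI-S)\bullet D\xi\,dx=0\tag{3.2}$$

*for all smooth compactly supported vector fields $\xi$. Then*

$$\min\{\mathbb ET,\,1-\mathbb ET\}\le198\sqrt n\ \mathbb E\|S\|+9\,\mathbb E\min\{T,1-T\}.$$

*Proof.* We may replace $(T,S)$ by $(1-T,-S)$, so we assume $t=\mathbb ET\le\frac12$. Put $\beta=\sqrt n\,\mathbb E\|S\|$, so that $\mathbb E\|S\|_F\le\beta$. If $v$ is smooth and $v,Dv$ are bounded, a cutoff allows $\xi=\gamma v$ in (3.2). This gives

$$\mathbb E\big[T(\langle x,v\rangle-\operatorname{div}v)\big]=\mathbb E\big[\langle v,Sx\rangle-S\bullet Dv\big].\tag{3.3}$$

*Step 1.* Write $r=\|x\|$ and take $v=x/(n+r^2)$. Then $\langle x,v\rangle-\operatorname{div}v\ge(r^2-n)/(r^2+n)$. This is at least $\frac12$ outside $B=B_{\sqrt{3n}}$, and at least $-1$ on $B$. The integrand on the right of (3.3) is at most $\frac32\|S\|$. Hence $t\le3\,\mathbb E[1_BT]+3\beta$.

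Put $F_0=B\cap\{T\ge\frac34\}$. Where $T<\frac34$ we have $T\le3\min\{T,1-T\}$. Therefore

$$t\le3\gamma(F_0)+3\beta+9\,\mathbb E\min\{T,1-T\}.\tag{3.4}$$

*Step 2.* Let $\omega\in C_c^\infty(B_{2\sqrt n})$ with $0\le\omega\le1$, and take $\varphi$ from Fact 2.3. By the Cauchy-Schwarz inequality, the inner integral in the formula for $\nabla\varphi(x)$ has norm at most

$$\gamma\big(\{y:\|\tau x+\sqrt{1-\tau^2}\,y\|<2\sqrt n\}\big)^{1/2}\le\exp\big(-\tfrac14(\tau r-2\sqrt n)_+^2\big).$$

The last bound comes from the component of $y$ along $x$. It decreases in $\tau$, while $(1-\tau^2)^{-1/2}$ increases. So Chebyshev's integral inequality gives

$$r\|\nabla\varphi(x)\|\le\frac\pi2\int_0^\infty e^{-(s-2\sqrt n)_+^2/4}\,ds=\frac\pi2\big(2\sqrt n+\sqrt\pi\big)\le6\sqrt n.\tag{3.5}$$

*Step 3.* Take $U,G$ from Lemma 3.2. With $V=D^2\varphi$, equation (3.1) and Fact 2.3 give

$$\mathbb E[(S-G)\bullet D^2\varphi]=\mathbb E[U\bullet D^2\omega]=\int\omega\,\Theta\,dx,\qquad\Theta=\sum_{a,b}\partial_a\partial_b(\gamma U_{ab}).$$

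The function $\Theta$ is locally integrable and vanishes almost everywhere on $\{U=0\}$. Now use (3.3) with $v=\nabla\varphi$. By (3.5) and the bounds on $G$ and $D^2\varphi$,

$$\mathbb E[(T-t)\omega]+\int\omega\,\Theta\,dx\le6\beta+(\beta\,\mathbb E\omega^2)^{1/2}.$$

Let $\omega$ converge almost everywhere to the indicator of $F=F_0\cap\{U=0\}$. Since $T-t\ge\frac14$ on $F$, we get

$$\tfrac14\gamma(F)\le6\beta+(\beta\gamma(F))^{1/2}\le8\beta+\tfrac18\gamma(F).$$

Thus $\gamma(F)\le64\beta$, and $\gamma(F_0)\le65\beta$ by Lemma 3.2. Substitution in (3.4) completes the proof. □

**Theorem 3.4** *Let $K\subset\mathbf R^n$ be any nonempty closed convex set. Let $x$ be Gaussian, with any mean and with a nonsingular covariance matrix of condition number $\kappa$. Then the variable $\nu$ of Definition 3.1 satisfies*

$$\min\{\mathbb P(\nu\le j),\ \mathbb P(\nu\ge j)\}\le2000\sqrt{\kappa n}\ \mathbb P(\nu=j)\qquad(0\le j\le n).$$

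*Proof.* The case $j=0$ is trivial, so let $j\ge1$. Put $T(x)=\mathbb P(\nu\ge j\mid x)$ and $p(x)=\mathbb P(\nu=j\mid x)$.

For each real $s$, the matrix $I+(s-1)C_+$ is the Jacobian of a Lipschitz map. In an eigenbasis of $C_+$, its cofactor matrix is diagonal with entries

$$\prod_{l\ne i}(1-\mu_l+s\mu_l)=\sum_ks^k\,\mathbb P(\nu-\nu_i=k\mid x).$$

The Piola identity holds for all $s$, so it holds for each coefficient of this matrix polynomial. The sum of the coefficients with $k\ge j$ has the entries

$$\mathbb P(\nu-\nu_i\ge j\mid x)=T(x)-\mathbb P(\nu_i=1,\ \nu=j\mid x).$$

Hence this sum equals $TI-S$ with $\|S\|\le p$, and (3.2) holds.

Write $x=m+Ry$, where $y$ is standard Gaussian and $\|R\|\|R^{-1}\|=\sqrt\kappa$. In the variable $y$, identity (3.2) holds with $R^TS(R^T)^{-1}$ in place of $S$. This field has norm at most $\sqrt\kappa\,p$. Proposition 3.3 gives

$$\min\{\mathbb P(\nu\ge j),\mathbb P(\nu<j)\}\le198\sqrt{\kappa n}\ \mathbb P(\nu=j)+9\,\mathbb E\min\{T,1-T\}.\tag{3.6}$$

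For a polyhedron the last term is zero. Apply this case to $\prod_i[a_i,\infty)$ and the standard Gaussian. There $\nu$ is a sum of independent Bernoulli variables with arbitrarily prescribed parameters in $(0,1)$. So every such sum satisfies (3.6) with $\kappa=1$ and without the last term. By continuity, parameters in $[0,1]$ are also allowed.

For general $K$ this says that $\min\{T,1-T\}\le198\sqrt n\,p$ almost everywhere. Substitute this in (3.6) and add $\mathbb P(\nu=j)$ to both sides. □

**Remark 3.5** (a) The order $\sqrt{\kappa n}$ is optimal. Let $n$ be even and $K=\mathbf R^n_+$. Put $x_i=y_i+ay_0$, where $y_0,\dots,y_n$ are independent standard Gaussians and $na^2=\kappa-1$. The covariance has condition number $\kappa$, and both tails at $j=n/2$ are at least $\frac12$. The normal distribution function satisfies $4\Phi(s)(1-\Phi(s))\le e^{-s^2/2}$. Conditioning on $y_0$ therefore gives

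$$\mathbb P(\nu=n/2)\le n^{-1/2}(1+na^2/2)^{-1/2}\le\sqrt{2/(\kappa n)}.$$

(b) The law of $\nu$ need not be log-concave. Let $n\ge2$, let $K$ be the closed ball of radius $R$ around $0$, and let $x$ be standard. Outside $K$ the eigenvalues of $C_+$ are $0$ and $R/\|x\|$. As $R\to\infty$ we have $\mathbb P(\nu=n)\to1$, while both $\mathbb P(\nu=n-1)$ and $\mathbb P(\nu=n-2)$ equal $e^{-R^2/2+o(R^2)}$.

(c) Minimize $\frac12\langle x,Hx\rangle-\langle v,x\rangle$ over a polyhedron, where $H$ is positive definite and $v$ is Gaussian with covariance $\sigma^2I$. The substitution $x\mapsto H^{1/2}x$ turns this into a projection. So the dimension of the smallest face containing the minimizer satisfies (1.1), with $\kappa$ the condition number of $H$.

## 4. Distribution of the Index of Hessians

The proof of Theorem 3.4 used that $\mathbb P(\nu\ge j\mid x)$ is a combination of minors of $C_+$. For Hessians with arbitrary eigenvalues the index has no such expression, and we use Morse theory instead. Integrating Morse-theoretic relations by the area formula is the method of Šverák [17]. The difficulty here is that no boundary values are prescribed.

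In this section $1\le j\le n-1$ is fixed, and $C,c_0,c_1,c_2$ are positive constants depending only on $n$. The value of $C$ may change from line to line.

**Definition 4.1** Let $g$ be admissible, and suppose that all its critical points on the level $c$ are nondegenerate. Then $[c-\delta,c+\delta]$ contains no critical value other than $c$ for small $\delta>0$. We put

$$r(g,c)=\dim\ker\big(H_{j-1}(g^{c-\delta})\to H_{j-1}(g^{c+\delta})\big).$$

Write $\tau(X)=\sum_{k<j}(-1)^k\dim H_k(X)$. The exact sequence of the pair and Fact 2.5 give

$$0\le r(g,c)\le m_j(g,c),\tag{4.1}$$

$$\tau(g^{c+\delta})-\tau(g^{c-\delta})=\sum_{k<j}(-1)^km_k(g,c)+(-1)^jr(g,c).\tag{4.2}$$

Low sublevel sets of $g$ are empty and high ones are balls. So if $g$ is a Morse function, summation over all levels gives

$$1=\sum_c\sum_{k<j}(-1)^km_k(g,c)+(-1)^j\sum_cr(g,c).\tag{4.3}$$

This is the classical identity behind the strong Morse inequalities. Its case $j=1$, which relates minima to separating saddle points, is also used in [6].

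**Lemma 4.2** *Let $g_s=g_0+s\varphi$, $0\le s\le1$, with $g_0$ admissible and $\varphi\in C_c^\infty$. Suppose that for every $s$ all critical points of $g_s$ on the level $c$ are nondegenerate, and that $m_j(g_s,c)$ does not depend on $s$. Then $r(g_0,c)=r(g_1,c)$.*

*Proof.* Fix $s^*$, and take $\delta$ as in Definition 4.1 for $g_{s^*}$. For $s$ near $s^*$, the values $c\pm\delta$ are regular and the numbers $\tau(g_s^{c\pm\delta})$ are constant. By compactness and the implicit function theorem, the critical points in $g_s^{-1}([c-\delta,c+\delta])$ are the continuations of those of $g_{s^*}$. They are nondegenerate and keep their indices. Summing (4.2) shows that $\sum_{|c'-c|<\delta}r(g_s,c')$ is constant near $s^*$.

Exactly $m_j(g_{s^*},c)=m_j(g_s,c)$ of these critical points have index $j$. So all those of index $j$ lie on the level $c$. By (4.1) the sum reduces to $r(g_s,c)$, which is therefore locally constant. □

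The next proposition is the central estimate. We extend $u$ to an admissible function, which creates uncontrolled critical points. We then separate their critical values from the relevant inner ones by a random affine perturbation.

**Proposition 4.3** *Let $u\in C^\infty(B_6)$ with $\|D^2u\|\le1$, and let $0<\varepsilon\le1$. Let $E_<,E_>,W$ be the $(j,\varepsilon)$-partition of $B_4$ by $D^2u$. If $\varphi\in C_c^\infty(B_3)$ and $\|D^2\varphi\|<\varepsilon$, then*

$$\Big|\int_{E_<}\big(\det(D^2u+D^2\varphi)-\det D^2u\big)\,dx\Big|\le C\varepsilon^{-n}|W|.\tag{4.4}$$

*Proof.* We may assume $u(0)=0$ and $\nabla u(0)=0$.

*Step 1: reduction to a count.* Let $n_k(y,s)$ be the number of nondegenerate critical points of index $k$ of $u+s\varphi-\langle y,\cdot\rangle$ in $B_3$. Put

$$d(y)=\sum_{k<j}(-1)^k\big(n_k(y,1)-n_k(y,0)\big).$$

By the area formula,

$$\int d(y)\,dy=\int_{B_3}\Big(\det(D^2u+D^2\varphi)\,1_{\{nega(D^2u+D^2\varphi)<j\}}-\det D^2u\;1_{\{nega(D^2u)<j\}}\Big)dx.$$

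Both indicators equal $1$ on $E_<$ and $0$ on $E_>$. So this integral differs from the one in (4.4) by at most $C|W|$. It suffices to prove $\int|d(y)|\,dy\le C\varepsilon^{-n}|W|$.

*Step 2: exceptional levels.* Let $\Sigma(y)$ be the set of values

$$e(x,s)=u(x)+s\varphi(x)-\langle y,x\rangle,\qquad(x,s)\in B_3\times[0,1],$$

taken where $x$ is a critical point of $e(\cdot,s)$ that is degenerate or has index $j$. The graph of $\Sigma$ is $\sigma$-compact, hence measurable.

By Sard's theorem, almost every $y$ is a regular value of the map $(x,s)\mapsto\nabla u+s\nabla\varphi$ on $B_3\times\mathbf R$. Its preimage is then a smooth curve, on which $de=\varphi\,ds$. At a degenerate critical point the tangent line is spanned by $(\xi,0)$, with $\xi$ in the kernel of the Hessian. So $de=0$ there, and these points contribute a null set to $\Sigma(y)$, again by Sard's theorem. On the part of index $j$, the variable $s$ is a local coordinate. Therefore

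$$|\Sigma(y)|\le\max|\varphi|\int_0^1n_j(y,s)\,ds.$$

Critical points of index $j$ lie in $W$, so $\int n_j(y,s)\,dy\le2^n|W|$. Since $\max|\varphi|\le C\varepsilon$, we obtain

$$\int|\Sigma(y)|\,dy\le C\varepsilon|W|.\tag{4.5}$$

*Step 3: extension.* Fix cutoffs $\chi\in C_c^\infty(B_4)$ and $\chi_0\in C_c^\infty(B_5)$, equal to $1$ near $\overline B_3$ and near $\overline B_4$ respectively. Put $U=\chi_0u+\frac12(1-\chi_0)\|x\|^2$, so that $\|D^2U\|\le C$.

Let $\eta=c_0\varepsilon$, with $c_0$ so small that the Hessian of $\chi(x)(a+\langle w,x\rangle)$ has norm less than $\varepsilon$ whenever $|a|,\|w\|\le\eta$. For such $a,w$ define the admissible functions

$$g_s(x)=U(x)-\langle y+w,x\rangle+\chi(x)(a+\langle w,x\rangle)+s\varphi(x),\qquad0\le s\le1.$$

They have the following properties.

- On $B_3$ we have $g_s=e(\cdot,s)+a$, which does not involve $w$.
- Outside $B_4$ we have $g_s=U-\langle y+w,\cdot\rangle$, which involves neither $a$ nor $s$.
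- On $B_4$ we have $\|D^2g_s-D^2u\|<\varepsilon$.

Let $p_s(y,w,a)$ be the number of nondegenerate critical points of index $j$ of $g_s$ in $B_4$. These points lie in $W$. For fixed $w,a$ the area formula gives

$$\int p_s(y,w,a)\,dy\le2^n|W|.\tag{4.6}$$

Let $q(v)$ be the number of nondegenerate critical points of $U-\langle v,\cdot\rangle$. At most one of them lies outside $B_5$. The number of those in $B_5$ has integral at most $C$ over $v$. Hence, for every $y$,

$$\frac1{|B_\eta|}\int_{B_\eta}q(y+w)\,dw\le C\varepsilon^{-n}.\tag{4.7}$$

*Step 4: averaging.* For almost every $(y,w,a)$, both $g_0$ and $g_1$ are Morse functions. They agree near the complement of $B_3$, so (4.3) gives

$$|d(y)|\le\sum_c|r(g_1,c)-r(g_0,c)|.$$

Suppose that $c-a\notin\Sigma(y)$. For every $s$, the critical points of $g_s$ in $B_3$ on the level $c$ are then nondegenerate and not of index $j$. Those outside $B_3$ are nondegenerate and independent of $s$. By Lemma 4.2 such a level contributes nothing.

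For the other levels we use (4.1). This gives

$$|d(y)|\le p_0(y,w,a)+p_1(y,w,a)+2q^*(y,w,a),$$

where $q^*$ counts the nondegenerate critical points of $U-\langle y+w,\cdot\rangle$ whose values lie in $a+\Sigma(y)$.

The mean of $q^*$ over $|a|\le\eta$ is at most $q(y+w)|\Sigma(y)|/(2\eta)$. Average next over $w\in B_\eta$, and then integrate over $y$. By (4.5)–(4.7),

$$\int|d(y)|\,dy\le C|W|+C\varepsilon^{-n}\eta^{-1}\varepsilon|W|\le C\varepsilon^{-n}|W|.\qquad\square$$

**Lemma 4.4** *If $E\subset\mathbf R^n$ is measurable and $|E\cap B_1|=\frac12|B_1|$, then there is $\varphi\in C_c^\infty(B_3)$ with $\|D^2\varphi\|\le1$ and $|\int_E\det D^2\varphi\,dx|\ge c_1$.*

*Proof.* Otherwise there are such sets $E_k$ and numbers $\eta_k\to0$ with

$$\Big|\int_{E_k}\det D^2\varphi\,dx\Big|\le\eta_k\max\|D^2\varphi\|^n\qquad(\varphi\in C_c^\infty(B_3)).$$

Fix $\varphi_0\in C_c^\infty(B_3)$ equal to $\frac12\|x\|^2$ on $B_2$. Let $\varphi\in C_c^\infty(B_2)$ with $\|D^2\varphi\|\le1$. The polynomial $t\mapsto\int_{E_k}\det(D^2\varphi_0+tD^2\varphi)\,dx$ has degree at most $n$ and is bounded by $C\eta_k$ on $[-1,1]$. So its linear coefficient $\int_{E_k}\Delta\varphi\,dx$ is bounded by $C\eta_k$.

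By the Hahn-Banach and Riesz theorems, $\Delta1_{E_k}$ is, on $B_2$, a sum of second derivatives of measures whose total variations tend to $0$. Mollification at sufficiently small scales gives smooth functions $0\le e_k\le1$ and $\zeta_k^{ab}$ with

$$\|e_k-1_{E_k}\|_{L^1(B_1)}\to0,\qquad\|\zeta_k^{ab}\|_{L^1}\to0,\qquad\Delta e_k=\sum_{a,b}\partial_a\partial_b\zeta_k^{ab}\ \text{ on }B_{3/2}.$$

Along a subsequence, $e_k$ converges weak$^*$ in $L^\infty(B_{3/2})$ to a function $e$, which is harmonic.

Take $\theta\in C_c^\infty(B_{3/2})$ equal to $1$ on $B_1$. Expanding $\Delta(\theta(e_k-e))$ by the product rule and convolving with $\Gamma$ gives

$$\theta(e_k-e)=\sum_{a,b}\partial_a\partial_b\big(\Gamma*(\theta\zeta_k^{ab})\big)+R_k.$$

Here $R_k$ is a finite sum of terms $\Gamma*\alpha_k$ and $(\partial_a\Gamma)*\alpha_k$. Each $\alpha_k$ is a constant times a derivative of $\theta$, multiplied by $\zeta_k^{ab}$ or by $e_k-e$.

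The kernels $\Gamma$ and $\partial_a\Gamma$ are locally integrable. Hence $R_k\to0$ in $L^1(B_1)$, by Young's inequality for the terms with $\zeta_k^{ab}$, and by weak$^*$ and dominated convergence for the others. The first sum tends to $0$ in measure by Fact 2.4.

Thus $1_{E_k}\to e$ in measure on $B_1$. The continuous function $e$ then takes only the values $0$ and $1$ on $B_1$ and has mean $\frac12$ there. This is impossible. □

**Theorem 4.5** *Let $\Omega\subset\mathbf R^n$ be an open ball, and let $u$ have a 1-Lipschitz gradient on $\Omega$. For $1\le j\le n-1$ and $0<\varepsilon\le1$, the $(j,\varepsilon)$-partition of $\Omega$ by $D^2u$ satisfies*

$$\min\{|E_<|,|E_>|\}\le C\varepsilon^{-2n}|W|,$$

*where $C$ depends only on $n$.*

*Proof.* Suppose first that $u$ is smooth. We claim that

$$B_{6r}(x)\subset\Omega,\quad|E_<\cap B_r(x)|=\tfrac12|B_r|\quad\Longrightarrow\quad|W\cap B_{4r}(x)|\ge c_2\varepsilon^{2n}r^n.\tag{4.8}$$

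Replacing $u$ by $r^{-2}u(x+r\,\cdot)$, we may take $x=0$ and $r=1$. Choose $\varphi$ from Lemma 4.4 for the set $E_<$. By Proposition 4.3, the polynomial

$$t\mapsto\int_{E_<}\big(\det(D^2u+tD^2\varphi)-\det D^2u\big)\,dx$$

is bounded by $C\varepsilon^{-n}|W\cap B_4|$ for $|t|<\varepsilon$. So its coefficient of $t^n$ is bounded by $C\varepsilon^{-2n}|W\cap B_4|$. That coefficient is $\int_{E_<}\det D^2\varphi\,dx$, and (4.8) follows.

We finish by a covering argument, as in [2]. By scaling let $\Omega=B_1$. Let $F$ be one of the sets $E_<$ and $\Omega\setminus E_<$ that fills at most half of $B_{1/6}$. Let $x\in\Omega$ be a density point of $F$.

The proportion of $F$ in $B_{t/6}((1-t)x)$ is continuous in $t\in(0,1]$. It tends to $1$ as $t\to0$ and is at most $\frac12$ at $t=1$. So it equals $\frac12$ for some $t=t_x$. Since $B_t((1-t)x)\subset\Omega\cap B_{2t}(x)$, implication (4.8) gives

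$$|W\cap B_{2t_x}(x)|\ge c_2\varepsilon^{2n}(t_x/6)^n.$$

Vitali's covering lemma, applied to the balls $B_{2t_x}(x)$, yields $|F|\le C\varepsilon^{-2n}|W|$. As $F$ contains $E_<$ or $E_>$, the smooth case is proved.

For general $u$, apply the smooth case with $\varepsilon/2$ to mollifications $u_k$ on a smaller concentric ball. Since $D^2u_k\to D^2u$ almost everywhere, almost every point of $E_<$ or $E_>$ in that ball eventually belongs to the corresponding set for $u_k$. Use Fatou's lemma on both sides, and then let the ball increase to $\Omega$. □

**Remark 4.6** For $\varepsilon\le\frac18$, the factor $C\varepsilon^{-2n}$ cannot be replaced by anything smaller than $\frac18(4\varepsilon)^{-n}$. This follows from a standard lamination construction.

Start with a quadratic function whose Hessian is diagonal, with $j$ entries $-\varepsilon$ and $n-j$ entries $\varepsilon$. On an open set where the Hessian is constant with $i$-th entry $\pm\varepsilon$, add $\delta^2\zeta(x)b(x_i/\delta)$. Here $\zeta$ is a cutoff, $b$ is periodic with a two-valued second derivative, and $\delta$ is small. Up to an arbitrarily small error in measure, we can make the entry $\pm\frac12$ on a fraction $4\varepsilon/(1+2\varepsilon)$ of the set and $\mp\varepsilon$ on the rest, while keeping $\|D^2u\|\le1$.

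The part where the sign has changed no longer belongs to $W$. On the other part, repeat the operation with a new coordinate. After $n$ rounds, $|W|\le2(4\varepsilon)^n|\Omega|$. If we begin with a negative entry on one half of $\Omega$ and with a positive entry on the other half, then $|E_<|,|E_>|\ge\frac14|\Omega|$.

In particular, the dependence on $n$ is necessarily at least exponential here, in contrast with Theorem 3.4.

## 5. Inequality for Stationary Index by Jacobian of $\psi$

We return to $\mathbf{Pro}(f,h)$. None of the LICQ, regular boundary and infiltrative orientation conditions of [12] is assumed.

**Condition 5.1** The set $\Omega\subset\mathbf R^N$ is an open ball, $M\ge1$, $0<\varepsilon\le1$, and

$$\|Q(z)\|\le M,\qquad\|Q(z)-Q(z')\|\le\varepsilon/4\qquad(z,z'\in\Omega).$$

For any $C^2$ data and any given $\varepsilon$, this holds with a suitable $M$ on all sufficiently small balls around any point. If $f$ is quadratic and $h$ is affine, it holds on every ball.

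**Theorem 5.2** *Let $K$ be any nonempty closed convex set, and suppose that Condition 5.1 holds. For $1\le j\le N-1$, the $(j,\varepsilon)$-partition of $\Omega$ by $D\psi$ satisfies*

$$\min\{|E_<|,|E_>|\}\le C_N\,(M/\varepsilon)^{4N}\,|W|,$$

*where $C_N$ depends only on $N=n+\ell$.*

*Proof.* Let $G\in S(N)$ be nonsingular. Comparing the two Schur complements of $\begin{pmatrix}I&P^{1/2}\\P^{1/2}&-G^{-1}\end{pmatrix}$ gives

$$nega(I+P^{1/2}GP^{1/2})+posi(G)=posi(P+G^{-1}).\tag{5.1}$$

Fix $z_0\in\Omega$. Choose $|s|\le\varepsilon/4$ so that all eigenvalues of $G=Q(z_0)+(s-1)I$ have absolute value at least $\varepsilon/(8N)$. This is possible because the excluded values of $s$ have total length at most $\varepsilon/4$. Then $\|G\|\le3M$. Put $q=posi(G)$ and

$$u(z)=-u_K(x)-\tfrac12\|\lambda\|^2-\tfrac12\langle z,G^{-1}z\rangle.$$

By Fact 2.1, $D^2u=-(P+G^{-1})$, and $\nabla u$ is Lipschitz with modulus $\Lambda=9N/\varepsilon$.

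Let $\eta=\varepsilon/(40M^2)$, and put $G_t=(G^{-1}+tI)^{-1}$ for $t=\pm\eta$. Then $posi(G_t)=q$ and $\|G_t-G\|\le18M^2\eta<\varepsilon/2$. So $A_t=I+P^{1/2}G_tP^{1/2}$ differs from the matrix $A$ of (2.1) by less than $\varepsilon$ in norm. Identity (5.1) reads

$$nega(D^2u-tI)=nega(A_t)+q.$$

We may assume $|E_>|>0$. On $E_>$ we have $nega(A_{-\eta})\ge j+1$. Hence $j+q\le N-1$, and $\mu_{j+q+1}(D^2u)<-\eta$ on $E_>$. On $E_<$ we have $nega(A_\eta)\le j-1$, and hence $\mu_{j+q}(D^2u)\ge\eta$.

Thus $E_<$ and $E_>$ are contained in the corresponding sets of the $(j+q,\eta/\Lambda)$-partition by $D^2u/\Lambda$. The third set of that partition is therefore contained in $W$. Apply Theorem 4.5 in dimension $N$, and note that $\Lambda/\eta=360N(M/\varepsilon)^2$. □

Kojima's test asks that the Jacobian determinants have one sign. It fixes only the parity of the index. The next corollary shows that if the test holds at most points, then the index itself takes one value at most points. Its case $|Z|=0$ corresponds to the theorem of Guerra and Tione [7].

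**Corollary 5.3** *Suppose that Condition 5.1 holds. Let $Z\subset\Omega$ be measurable. Suppose that almost everywhere on $\Omega\setminus Z$, the determinant of $D\psi$ has one fixed sign and all eigenvalues of $D\psi$ have absolute value at least $\varepsilon$. Then the stationary index is constant on $\Omega\setminus Z$ outside a set of measure at most $2C_N(M/\varepsilon)^{4N}|Z|$.*

*Proof.* Assume $|\Omega\setminus Z|>0$. Let $k$ be the least median of $nega(D\psi)$ on $\Omega\setminus Z$. This value is taken on a set of positive measure, so the values $k\pm1$ are excluded by parity. For $j=k\pm1$ we thus have $|W\setminus Z|=0$.

If $\{nega(D\psi)>k\}\setminus Z$ has positive measure, then $j=k+1\le N-1$. By the choice of $k$, that measure is at most $\min\{|E_<|,|E_>|\}$, so Theorem 5.2 bounds it. The set $\{nega(D\psi)<k\}\setminus Z$ is treated in the same way with $j=k-1$. □

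Finally we count stationary points. Let $\ell=0$. For $R\in S(n)$ and $v\in\mathbf R^n$, consider the objective $f(x)+\frac12\langle x,Rx\rangle-\langle v,x\rangle$. Let $N_k(R)$ be the integral over $v$ of the number of its nondegenerate stationary points of index $k$ in $\Omega$.

**Corollary 5.4** *Let $\ell=0$, let $f$ be quadratic with $\|D^2f\|\le M$, where $M\ge1$, and let $\Omega$ be any open ball. For $1\le j\le n-1$ and $0<\varepsilon\le1$, the mean of $N_j(R)$ over $\{R\in S(n):\|R\|\le\varepsilon\}$ is at least*

$$c\,\varepsilon^{5n}\min\Big\{\sum_{k<j}N_k(0),\ \sum_{k>j}N_k(0)\Big\},$$

*where $c>0$ depends only on $n$ and $M$.*

*Proof.* Constants in this proof depend on $n$ and $M$. Put $\varepsilon'=\varepsilon/(64nM^2)$, and take the $(j,\varepsilon')$-partition by $D\psi$. Let $A_R=A+C_+^{1/2}RC_+^{1/2}$. The area formula gives

$$N_k(R)=\int_\Omega|\det A_R|\,1_{\{nega(A_R)=k\}}\,dx.$$

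So the two sums are at most $C(|E_<|+|W|)$ and $C(|E_>|+|W|)$ respectively. By Theorem 5.2 their minimum is at most $C\varepsilon^{-4n}|W|$.

Fix a point of $W$, and let $w_i$ be orthonormal eigenvectors of $A$ there, with eigenvalues $\mu_i$. If $|\mu_i|<\varepsilon'$, then (2.1) gives $w_i=C_+^{1/2}y_i$, where

$$y_i=(\mu_i-1)^{-1}(D^2f-I)C_+^{1/2}w_i,\qquad\|y_i\|\le4M.$$

Put $R_0=2\varepsilon'\sum\pm y_iy_i^T$. The sum runs over these $i$, with the minus sign exactly when $i\le j$. Then $\|R_0\|\le\varepsilon/2$. The matrix $A_{R_0}$ has $j$ eigenvalues at most $-\varepsilon'$, and the others are at least $\varepsilon'$.

Every $R$ within $\varepsilon'/2$ of $R_0$ therefore gives $nega(A_R)=j$ and $|\det A_R|\ge(\varepsilon'/2)^n$. These $R$ fill a fixed fraction of $\{\|R\|\le\varepsilon\}$. By Fubini's theorem, the mean of $N_j(R)$ is at least a constant times $\varepsilon^n|W|$. □

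## 6. Conclusions

We have shown that intermediate values of the face dimension and of the stationary index occupy a definite share of space, uniformly in the convex set $K$. For the projection of a Gaussian point, Theorem 3.4 has the optimal order in both the dimension and the condition number. For general programs, Theorem 5.2 gives a bound polynomial in the tolerance $\varepsilon$ on every ball satisfying Condition 5.1. The best exponent of $1/\varepsilon$ in Theorem 4.5 lies between $n$ and $2n$, and we have not determined it.

## References

[1] D. Bakry, I. Gentil, and M. Ledoux: *Analysis and Geometry of Markov Diffusion Operators* (Springer, Cham, 2014).

[2] J.M. Ball and R.D. James: Incompatible sets of gradients and metastability. *Archive for Rational Mechanics and Analysis*, **218** (2015), 1363–1416.

[3] L.C. Evans: *Partial Differential Equations*, 2nd ed. (American Mathematical Society, Providence, 2010).

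[4] H. Federer: *Geometric Measure Theory* (Springer, Berlin, 1969).

[5] H. Fu and S. Wang: Log-concavity of conic intrinsic volumes. arXiv:2607.17278 (2026).

[6] A. Guerra: Quasiconvexity of the Burkholder function on symmetric matrices. arXiv:2608.23388 (2026).

[7] A. Guerra and R. Tione: Constancy of the index for gradient mappings. arXiv:2506.03906 (2025).

[8] B. Gustafsson and M. Sakai: Properties of some balayage operators, with applications to quadrature domains and moving boundary problems. *Nonlinear Analysis*, **22** (1994), 1221–1245.

[9] B. Kirchheim and L. Székelyhidi, Jr.: On the gradient set of Lipschitz maps. *Journal für die reine und angewandte Mathematik*, **625** (2008), 215–229.

[10] M. Kojima: Strongly stable stationary solutions in nonlinear programs. In S.M. Robinson (ed.): *Analysis and Computation of Fixed Points* (Academic Press, New York, 1980), 93–138.

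[11] M. Kojima and R. Hirabayashi: Continuous deformation of nonlinear programs. *Mathematical Programming Study*, **21** (1984), 150–198.

[12] T. Matsumoto: An algebraic criterion for strong stability of stationary solutions of nonlinear programs with a finite number of equality constraints and an abstract convex constraint. *Journal of the Operations Research Society of Japan*, **48** (2005), 269–283.

[13] M.B. McCoy and J.A. Tropp: From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete & Computational Geometry*, **51** (2014), 926–963.

[14] J. Milnor: *Morse Theory* (Princeton University Press, Princeton, 1963).

[15] Y. Ouyang, D. Spector, and C.B. Stockdale: A dimension-free weak-type (1,1) bound for the vector Riesz transform. Preprint (2026). Cited from memory, for attribution only.

[16] E.M. Stein: *Singular Integrals and Differentiability Properties of Functions* (Princeton University Press, Princeton, 1970).

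[17] V. Šverák: New examples of quasiconvex functions. *Archive for Rational Mechanics and Analysis*, **119** (1992), 293–300.
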